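# Robust Queueing Networks with Arbitrary Servers: Bounds Tight to a Universal Constant in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst case performance of open single-class networks of multi-server queues with deterministic routing and arbitrary feedback. Sums of consecutive inter-arrival and service times obey limit-law constraints with a common tail coefficient $\alpha\in(1,2]$. The network theorem of Bandi, Bertsimas and Youssef prescribes one "adversarial" service sequence at each node. We remove this assumption and bound the system time at every node, and the total population, over all admissible sequences and at all stable loads. When all nodes approach saturation at proportional rates, we **(a)** characterize the exact limit of the scaled worst case, **(b)** prove that it is at least $\Gamma(1+1/\alpha)^{\alpha/(\alpha-1)}$ times our bound, and **(c)** show that it has no polynomial-time approximation scheme unless P = NP. The constant in (b) equals $\pi/4$ for light tails, always exceeds $0.655$, and does not depend on the network.

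*Key words:* Queueing Networks, Robust Optimization, Heavy Traffic, Network Calculus, Randomized Rounding

## 1. Introduction

The theorems of Burke (1956) and Jackson (1957) allow a Markovian network to be analyzed one queue at a time. Bandi et al. (2015), henceforth BBY, developed a counterpart in which distributions are replaced by uncertainty sets. Their Theorem 7 assigns to node $j$ an effective arrival rate $\bar\lambda_j$ and a variability parameter $\bar\Gamma_{a,j}$. Their Theorem 3 then bounds its system time by

$$
\frac{\alpha-1}{\alpha^{\alpha/(\alpha-1)}}\cdot\frac{\bar\lambda_j^{1/(\alpha-1)}\big(\bar\Gamma_{a,j}+\Gamma_{s,j}/m_j^{1/\alpha}\big)^{\alpha/(\alpha-1)}}{(1-\rho_j)^{1/(\alpha-1)}}+\frac{m_j}{\bar\lambda_j},\tag{1}
$$

where $m_j$, $\rho_j$ and $\Gamma_{s,j}$ are the node's number of servers, load and service variability.

This decomposition assumes that each node uses the service sequence that is worst for that node alone. That sequence need not be worst for the network, since a node may accumulate jobs and then release them together. Already for $J$ queues in series, the true worst case can be $J$ times Eq. (1) (see Section 5.3). Our aim is to determine the true worst case for every topology. Two lines of work are closest to ours.

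**(a) Robust Queueing:** Bertsimas et al. (2011) bound tandem networks and multiclass single-server queues, and propose the extension to general networks as a research problem. Bandi et al. (2018) treat transient multi-server queues and feed-forward networks. Whitt and You (2022) allow feedback, but approximate stochastic means and do not bound a worst case.

**(b) Network Calculus:** Bounding a cyclic network by a fixed point of output envelopes is a classical method (Cruz (1991), Chang (1994), Le Boudec and Thiran (2001)), and our upper bound adapts it. The difficulty lies in tightness. With several flows, network calculus bounds can be arbitrarily loose (Schmitt et al. (2008)). For feed-forward networks with piecewise linear curves, Bouillard and Thierry (2016) compute exact worst cases by linear programming and show that the multi-flow problem is NP-hard. Bouillard (2019) obtains exact backlogs for trees and upper bounds for cyclic networks.

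We know of no earlier bound for limit-law uncertainty sets that is proved tight to a constant independent of the topology. Our contributions are as follows.

**(a)** In Sections 2 and 3, we obtain bounds that hold at all stable loads with no behavioral assumption on the servers. Our service set contains BBY's multi-server set.

**(b)** In Section 4, we identify the exact worst case in heavy traffic, meaning that the spare capacities of all nodes vanish proportionally.

**(c)** In Section 5, we prove our main result, Theorem 3. In this regime, the worst case over our uncertainty sets is at least $\Gamma(1+1/\alpha)^{\alpha/(\alpha-1)}$ times the bound.

**(d)** In Section 6, we show that some constant loss is unavoidable for polynomial-time methods unless P = NP.

## 2. Framework

Consider $J$ first-come first-served nodes, initially empty. Node $j$ has $m_j$ servers of rate $\mu_j$ and external arrival rate $\lambda_j\ge0$. The routing matrix $F=[f_{ij}]$ is substochastic, with spectral radius below one. Let

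$$
G=(I-F)^{-1},\qquad \bar\lambda=G^\top\lambda,\qquad e=(I-F)\mathbf 1,\qquad \varepsilon_j=m_j\mu_j-\bar\lambda_j .
$$

We assume $\bar\lambda_j>0$ and $\varepsilon_j>0$ for all $j$. We write $H=1/\alpha$ and $q=\alpha/(\alpha-1)$, so that $qH=q-1$.

### 2.1. The Model of Uncertainty

**ASSUMPTION 1 (Admissible Paths).** *Inter-arrival and service times are nonnegative, and the following hold for all $k\ge1$.*

**(a)** *Any $k$ consecutive external inter-arrival times at node $j$ sum to at least $k/\lambda_j-\Gamma_{a,j}k^H$. A stream may be finite, and is empty if $\lambda_j=0$.*

**(b)** *Any $k$ consecutive service times at node $j$, in order of entry into service, sum to at most $k/\mu_j+\Gamma_{s,j}m_j^{1-H}k^H$.*

**(c)** *Each node routes its departures by a fixed sequence. Among any $k$ consecutive departures from $i$, the number sent to $j$ is within a constant $\Delta$ of $f_{ij}k$.*

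Let $\widehat S_j$ be the supremum, over admissible paths and jobs, of the time spent in one passage through node $j$. Let $\widehat L$ be the supremum of the number of jobs in the network. We make three remarks.

**(a) Services:** BBY's set $\mathcal U^s_m$ divides the jobs into consecutive blocks of size $m$. It requires any $k$ service times from distinct blocks to sum to at most $k/\mu+\Gamma_sk^H$. Splitting consecutive jobs into residue classes modulo $m$ and using concavity shows that this implies Assumption 1(b).

It would not suffice to constrain only the sums ending at a last job $n$, as in BBY's single-server set $\mathcal U^s$. Two queues in series could then both use the service times $(n/\mu,0,\dots,0)$. With evenly spaced arrivals and $\rho>1/2$, the delay of job $n$ would be unbounded in $n$.

**(b) Arrivals:** Our upper bounds at time $t$ use only the sums ending with the last arrival by time $t$, as in BBY's set $\mathcal U^a$. The paths in our lower bounds satisfy all of Assumption 1(a).

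**(c) Routing:** BBY's periodic thinning satisfies Assumption 1(c). Simultaneous events may be processed in any order. Cumulative completions $D$ and external arrivals $E$ satisfy $D\le E+F^\top D+J\Delta\mathbf 1$ after every event, so finitely many events occur in finite time.

### 2.2. The Envelope Equations

We first eliminate immediate feedback. Set $p_{jj}=0$ and

$$
p_{ij}=\frac{f_{ij}}{1-f_{jj}}\ \ (i\ne j),\qquad A_j=\frac{\Gamma_{a,j}\lambda_j^{1+H}}{1-f_{jj}},\qquad B_j=m_j\Gamma_{s,j}\mu_j^{1+H}.
$$

The matrix $P=[p_{ij}]$ satisfies $(I-P^\top)^{-1}=G^\top\mathrm{diag}(1-f_{jj})$. Put $\bar A=(I-P^\top)^{-1}A$ and $\xi=G^\top\mathbf 1$. Then $P^\top\xi\le\xi-\mathbf 1\le\gamma\xi$ for some $\gamma\in(0,1)$.

With $r_j(\tau)=B_j\tau^H-\varepsilon_j\tau$, the *envelope equations* are

$$
y_j(u)=\sup_{\tau\ge0}\Big\{A_j(u+\tau)^H+\sum_i p_{ij}\,y_i(u+\tau)+r_j(\tau)\Big\},\qquad u\ge0.\tag{2}
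$$

They are the min-plus deconvolution equations of network calculus, centered at the mean flows. We also define

$$
\omega_j=\max_{\tau\ge0}\{\bar A_j\tau^H+r_j(\tau)\}=\frac{\alpha-1}{\alpha^q}\cdot\frac{(\bar A_j+B_j)^q}{\varepsilon_j^{q-1}}.
$$

**PROPOSITION 1.** *Eq. (2) has a unique solution for which every $y_j(u)-\bar A_ju^H$ is bounded. Iteration from $\bar Au^H$ converges to it uniformly at a geometric rate. Moreover:*

**(a)** *$0\le y_j(u)-\bar A_ju^H\le W_j:=\sum_iG_{ij}(1-f_{ii})\omega_i$, with equality on the right if $A=0$.*

**(b)** *Each $y_j$ is nondecreasing, concave and continuous. For each $u\ge0$, the function $x\mapsto y_j(u+x^\alpha)$ is convex on $[0,\infty)$.*

**(c)** *The solution is nondecreasing in $A$ and $B$. For $\theta,\delta>0$, replacing $(A,B,\varepsilon)$ by $(\theta A,\theta B,\delta\varepsilon)$ replaces $y(u)$ by $\theta^q\delta^{1-q}y\big((\delta/\theta)^qu\big)$.*

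*Proof of Proposition 1.* The right side of Eq. (2) defines a monotone operator $\mathcal T$. It is a $\gamma$-contraction for the distance $\sup_{j,u}|y_j(u)-y'_j(u)|/\xi_j$. Taking $\tau=0$ gives $\mathcal T(\bar Au^H)\ge\bar Au^H$. Since $(u+\tau)^H\le u^H+\tau^H$ and $W=\omega+P^\top W$, we also have $\mathcal T(\bar Au^H+W)\le\bar Au^H+W$, with equality if $A=0$. This proves existence, uniqueness, convergence and (a).

The function $u^H$ is nondecreasing and concave. Also, $(u+x^\alpha)^H$ is convex in $x$, being the $\ell_\alpha$ norm of $(u^H,x)$. The operator $\mathcal T$ preserves these three properties: the expression in braces is jointly concave in $(u,\tau)$, and a supremum of convex functions is convex. They therefore pass to the limit. Concavity gives continuity on $(0,\infty)$. Continuity at zero follows from $y_j(0)\le y_j(x^\alpha)\le(1-x)y_j(0)+xy_j(1)$ for $x\in[0,1]$.

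Part (c) follows from the monotonicity of $\mathcal T$ and from rescaling time by $(\theta/\delta)^q$. □

### 2.3. Schedules

In Eq. (2), the maximizer is chosen separately for each $u$. On a sample path, these choices must all come from a single set of idle times. We therefore define a *schedule* as a family of sets $R_j\subseteq[0,\infty)$ such that $\psi_j(u)=\min(R_j\cap[u,\infty))$ exists for all $j$ and $u\ge0$. Its values are defined by $z_{j,0}(u)=\bar A_ju^H$ and

$$
z_{j,n+1}(u)=A_jv^H+\sum_ip_{ij}z_{i,n}(v)+r_j(v-u),\qquad v=\psi_j(u).\tag{3}
$$

For a vector $w\ge0$, let

$$
Z_w=\sup_{R,\,n}\ \sum_jw_jz_{j,n}(0).
$$

We write $Z_j$ when $w$ is the $j$th unit vector. By induction, $z_{j,n}\le y_j$, so $Z_w\le w^\top y(0)$. Like $y(0)$, the value $Z_w$ is nondecreasing in $A$ and $B$, and is multiplied by $\theta^q\delta^{1-q}$ under the scaling in Proposition 1(c).

## 3. Worst Case Bounds at All Stable Loads

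Let $Q_j(t)$ be the number of jobs at node $j$, taken right-continuous, and let $V(t)=G^\top Q(t)$. Then

$$
G_{jj}Q_j(t)\le V_j(t),\qquad \sum_jQ_j(t)=e^\top V(t).\tag{4}
$$

Let $E_j\mathcal I$ and $D_j\mathcal I$ count the external arrivals and service completions at $j$ during an interval $\mathcal I$. No service at $j$ exceeds $\bar X_j=1/\mu_j+\Gamma_{s,j}m_j^{1-H}$. For $\theta>1$, define

$$
d_j=J\Delta+1+\Big(\frac{\lambda_j\Gamma_{a,j}}{1-\theta^{-\alpha}}\Big)^q+m_j(2+\mu_j\bar X_j),\qquad C=G^\top d .
$$

These constants stay bounded as the loads approach one.

**THEOREM 1 (Networks with Arbitrary Servers).** *On every admissible path, for all $\theta>1$, $t,u\ge0$ and $w\ge0$,*

$$
V_j(t)+D_j[t-u,t]\le\bar\lambda_ju+\theta^qy_j(u)+C_j,\qquad w^\top V(t)\le\theta^qZ_w+w^\top C.\tag{5}
$$

*Consequently, with $N_j=(\theta^qZ_j+C_j)/G_{jj}$,*

$$
\widehat L\le\theta^qZ_e+e^\top C,\qquad \widehat S_j\le\frac{N_j}{m_j\mu_j}+\Gamma_{s,j}\Big(\frac{N_j}{m_j}\Big)^H+2\bar X_j.\tag{6}
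$$

*In particular, Eq. (6) holds with $e^\top y(0)$ and $y_j(0)$ in place of $Z_e$ and $Z_j$.*

*Proof of Theorem 1.* **(a) Arrivals.** If $k+1$ external arrivals reach $j$ in $[t-u,t]$, then $k\le\lambda_ju+\lambda_j\Gamma_{a,j}k^H$. Either $k\le\theta^\alpha\lambda_ju$, or $(1-\theta^{-\alpha})k\le\lambda_j\Gamma_{a,j}k^H$. In both cases,

$$
E_j[t-u,t]\le\lambda_ju+\theta\,\Gamma_{a,j}\lambda_j^{1+H}u^H+1+\Big(\frac{\lambda_j\Gamma_{a,j}}{1-\theta^{-\alpha}}\Big)^q.\tag{7}
$$

**(b) Services.** Suppose that all servers at $j$ are busy throughout an interval of length $\tau$, in which $k$ services start. At most $m_j$ other jobs are processed in it, so

$$
m_j\tau\le m_j\bar X_j+k/\mu_j+\Gamma_{s,j}m_j^{1-H}k^H.\tag{8}
$$

At least $k-m_j$ services end in the interval. Treating $k\ge m_j\mu_j\tau$ and $k<m_j\mu_j\tau$ separately, we find that the number of completions is at least

$$
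m_j\mu_j\tau-B_j\tau^H-m_j(1+\mu_j\bar X_j).\tag{9}
$$

**(c) The network.** Fix $t$ and let $x_j(u)=V_j(t)+D_j[t-u,t]-\bar\lambda_ju$. Conservation of jobs and Assumption 1(c) give

$$
\Big|\,x_j(u)-\sum_if_{ij}x_i(u)-Q_j\big((t-u)-\big)-E_j[t-u,t]+\lambda_ju\,\Big|\le J\Delta.\tag{10}
$$

Let $R_j=\{v\ge0:Q_j((t-v)-)<m_j\}$. The function $v\mapsto Q_j((t-v)-)$ is a right-continuous step function that vanishes for $v\ge t$. Hence these sets form a schedule.

For $v=\psi_j(u)$, all servers at $j$ are busy during $[t-v,t-u)$. By Eq. (9),

$$
x_j(u)\le x_j(v)+r_j(v-u)+m_j(1+\mu_j\bar X_j).
$$

We bound $x_j(v)$ using Eqs. (7) and (10) and $Q_j((t-v)-)<m_j$. This yields

$$
x_j(u)\le\theta A_jv^H+\sum_ip_{ij}x_i(v)+r_j(v-u)+\frac{d_j}{1-f_{jj}}.
$$

On the given path, $x(u)\le M\xi$ for all $u$ and some finite $M$. Also, $C_j=\sum_ip_{ij}C_i+d_j/(1-f_{jj})$. Induction on $n$ therefore gives

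$$
x_j(u)\le z_{j,n}(u)+C_j+\gamma^nM\xi_j,
$$

where $z$ is computed with $\theta A$ in place of $A$. By monotonicity and scaling, these values satisfy $z_{j,n}(u)\le\theta^qy_j(u)$ and $\sum_jw_jz_{j,n}(0)\le\theta^qZ_w$. Letting $n\to\infty$ and using $V(t)\le x(0)$ proves Eq. (5).

**(d) Performance.** Eq. (4) gives the bound on $\widehat L$, and also $Q_j(t)\le N_j$. If a job reaches $j$ at time $t$ and waits $\tau>0$, then at most $Q_j(t)$ services start in $(t,t+\tau)$. Applying Eq. (8) and adding the job's own service time proves Eq. (6). □

The first inequality in Eq. (5) bounds the departures for every admissible service sequence. It takes the place of BBY's robust Burke theorem.

## 4. The Exact Worst Case in Heavy Traffic

We use the balanced regime familiar from Reiman (1984).

**ASSUMPTION 2 (Heavy Traffic).** *All data except the service rates are fixed, and $m_j\mu_j=\bar\lambda_j+\delta\varepsilon_j^*$, where every $\varepsilon_j^*>0$ and $\delta\downarrow0$.*

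Let $B_j^*=\lim B_j=\Gamma_{s,j}\bar\lambda_j^{1+H}/m_j^H$. A star on $r$, $y$, $z$ or $Z$ indicates the data $(A,B^*,\varepsilon^*)$. For each $\theta>1$, we eventually have $B^*\le B\le\theta B^*$. Hence, by scaling,

$$
\delta^{q-1}y(0)\to y^*(0),\qquad \delta^{q-1}Z_w\to Z_w^*.\tag{11}
$$

**THEOREM 2 (Exact Heavy-Traffic Limit).** *Under Assumptions 1 and 2,*

$$
\lim_{\delta\downarrow0}\delta^{q-1}\widehat S_j=\frac{Z_j^*}{\bar\lambda_jG_{jj}},\qquad \lim_{\delta\downarrow0}\delta^{q-1}\widehat L=Z_e^*.
$$

The extremal paths alternate slow and instantaneous service, as is usual in network calculus (see Bouillard (2019)). Here the constraints are indexed by jobs, so a node regains its ability to be slow only by actually serving jobs quickly. Heavy traffic makes the time needed for this negligible.

*Proof of Theorem 2.* The upper bounds follow from Eqs. (6) and (11), letting $\theta\downarrow1$ after $\delta\downarrow0$.

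For the lower bounds, fix $w\ge0$, a schedule and $n\ge1$; the value for $n=0$ is zero. Put $s=\delta^{-q}$, so that $\delta s=s^H=\delta^{1-q}$. We construct admissible paths and times $t$ with

$$
w^\top V(t)\ge s^H\sum_jw_jz^*_{j,n}(0)-o(s^H).\tag{12}
$$

**(a) Separating the schedule.** Unroll Eq. (3) from the nodes with $w_j>0$, following the terms with $p_{ij}>0$. This produces finitely many *legs* $(j,u,v)$, with $v=\psi_j(u)$, at depths $0,\dots,n-1$. The value is a continuous function of their endpoints.

Keep in $R_j$ only the right endpoints of legs at $j$. Replace each such point $v$ by the points $v+(kJ+j)h$, $0\le k<n$. Here $nJh$ is smaller than every gap between distinct original endpoints.

We claim that a leg $(j,u,v)$ at depth $k$ now starts in $[u,u+kJh]$ and ends in $[v,v+(k+1)Jh]$. The claim about its start follows from the preceding depth. If $v=u$, the point $u+(kJ+j)h$ is available as an end. If $v>u$, the original $R_j$ has no point in $[u,v)$, so the leg now ends at $v+jh$. This proves the claim by induction.

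The value thus changes arbitrarily little as $h\downarrow0$. After deleting unused points, we may assume that the sets $R_j$ are finite, pairwise disjoint subsets of $(0,\infty)$ consisting of right endpoints of legs.

**(b) Arrivals.** Choose $M$ larger than all these points and let $t=Ms$. At each node with $\lambda_j>0$, place an arrival at $t$. Going back to time zero, place earlier arrivals with successive gaps

$$
\Big(1/\lambda_j-\Gamma_{a,j}\big[k^H-(k-1)^H\big]\Big)^+,\qquad k=1,2,\dots
$$

Assumption 1(a) holds by concavity. The first $k$ gaps sum to $k/\lambda_j-\Gamma_{a,j}k^H+O(1)$. Hence, for fixed $v\in[0,M]$,

$$
E_j[t-vs,t]=\lambda_jvs+\Gamma_{a,j}\lambda_j^{1+H}v^Hs^H+o(s^H).\tag{13}
$$

No gap exceeds $1/\lambda_j$, so a subinterval of $[0,t]$ of length $\ell$ contains at least $\lambda_j\ell-O(1)$ arrivals.

**(c) Services.** Let $\ell=s^{(1+H)/2}$, so that $s^H\ll\ell\ll s$. For each $v\in R_j$, node $j$ begins a *slow phase* at time $t-vs$. Each slow phase ends $\ell$ time units before the next begins, and the last one runs through time $t$. Services that start outside slow phases take zero time. The $k$th service started in a slow phase takes

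$$
1/\mu_j+H\,\Gamma_{s,j}(2+k/m_j)^{H-1}.\tag{14}
$$

Call a service time minus $1/\mu_j$ its *excess*. By comparison with an integral, any $k$ services of one slow phase have total excess at most $\Gamma_{s,j}m_j^{1-H}k^H$. The first $k$ attain this amount up to $O(1)$.

It remains to check Assumption 1(b) for a run of services that meets two slow phases. The number of phases is fixed, so the path is admissible once each $\Gamma_{s,j}$ is multiplied by a fixed constant. Theorem 1, applied with these larger parameters, gives $V=O(s^H)$ at all times.

By conservation of jobs, the change in $V$ over any interval $\mathcal I$ equals

$$
G^\top E\,\mathcal I-D\,\mathcal I+O(1).\tag{15}
$$

Each pause between slow phases therefore contains at least $\bar\lambda_j\ell-O(s^H)$ services of excess $-1/\mu_j$. There are $O(s)$ slow services in all, with total excess $O(s^H)$. For small $\delta$, a run containing a whole pause thus has negative excess. The path is admissible.

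**(d) The value of the path.** Define $x$ as in the proof of Theorem 1. Eqs. (10) and (13), with $Q\ge0$, give

$$
x_j(vs)\ge A_jv^Hs^H+\sum_ip_{ij}x_i(vs)-o(s^H).\tag{16}
$$

Since $(I-P^\top)^{-1}\ge0$, it follows that $x_j(vs)\ge s^Hz^*_{j,0}(v)-o(s^H)$.

Consider a leg $(j,u,v)$. Since $p_{jj}=0$, the point $u$ is zero or belongs to another node's set, so $u\notin R_j$. For small $\delta$, the interval $[t-vs,t-us]$ is then an initial part of a slow phase at $j$. If $k$ services start in it, their total length is at most $m_j(v-u)s+m_j\bar X_j$. Thus

$$
k+\mu_j\Gamma_{s,j}m_j^{1-H}k^H\le m_j\mu_j(v-u)s+O(1),
$$

which implies $k\le m_j\mu_j(v-u)s-B_j^*(v-u)^Hs^H+o(s^H)$. At most $k+m_j$ services end in the interval, so

$$
x_j(us)\ge x_j(vs)+r_j^*(v-u)s^H-o(s^H).\tag{17}
$$

Applying Eqs. (16) and (17) along the finitely many legs gives $x_j(0)\ge s^Hz^*_{j,n}(0)-o(s^H)$ whenever $w_j>0$. Such a node is slow at time $t$, so $V_j(t)\ge x_j(0)-m_j$. This proves Eq. (12). Taking $w=e$ and the supremum over schedules and $n$ settles $\widehat L$.

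**(e) System times.** Let $w$ be the $j$th unit vector. After time $t$, stop the external arrivals, and let new services take $1/\mu_j$ at node $j$ and zero elsewhere. The path remains admissible.

At time $t'=t+\max_i\bar X_i$, all other nodes are empty, and node $j$ has completed $O(1)$ further services. By Eq. (15),

$$
G_{jj}Q_j(t')=V_j(t')\ge V_j(t)-O(1).
$$

The last job in line at $t'$ remains for at least $Q_j(t')/(m_j\mu_j)-O(1)$ time units. Together with Eq. (12), this settles $\widehat S_j$. □

## 5. Tightness of the Envelope Equations

We now convert the maximizers of Eq. (2) into a single random schedule, in the spirit of randomized rounding (Raghavan and Thompson (1987)). Routes can be arbitrarily long, so the loss must not compound from node to node. We achieve this by matching moments of order $H$ and using the convexity in Proposition 1(b).

For a random variable $X\ge0$, write $\|X\|=(\mathbb EX^H)^\alpha$. Since $H<1$, the reverse Minkowski inequality gives $\|a+X\|\ge a+\|X\|$ for $a\ge0$. With $\Gamma(\cdot)$ the gamma function, let

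$$
c=\Gamma(1+H)^\alpha,\qquad \kappa_\alpha=c^{q-1}=\Gamma(1+1/\alpha)^{\alpha/(\alpha-1)}.
$$

Then $\kappa_2=\pi/4$. The tangent to the convex function $\log\Gamma$ at $2$ gives $\kappa_\alpha\ge\exp(-\Gamma'(2))>0.655$.

### 5.1. A Random Schedule

The next inequality is a fractional-moment version of the classical comparison between "new better than used in expectation" lifetimes and exponential ones (see Barlow and Proschan (1975)).

**PROPOSITION 2.** *Let $X\ge0$ have finite mean and let $b>0$. If $\mathbb E[((X-a)^+)^H]\le b^H\,\mathbb P(X\ge a)$ for all $a\ge0$, then $\mathbb EX\le b/c$.*

*Proof of Proposition 2.* By scaling, assume $b=c$. The identity $\int_0^\infty x^{-H}(x+p)^{-1}dx=\pi p^{-H}/\sin\pi H$ and partial fractions give

$$
\phi(p):=\frac{p^{1-H}-1}{p-1}=\frac{\sin\pi H}{\pi}\int_0^\infty\frac{x}{x+p}\cdot\frac{x^{-H}}{x+1}\,dx .
$$

Thus $\phi$ is the Laplace transform of a probability mixture of exponential distributions. Its renewal measure $\nu$, including the unit atom at zero, has transform $1/(1-\phi(p))=(p-1)/(p-p^{1-H})$.

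The function $(x/c)^H-1$ has transform $-(p-p^{1-H})/p^2$. The product of these two transforms is $(1-p)/p^2$, the transform of $x-1$. By uniqueness of transforms and right-continuity,

$$
\int_{[0,x]}\Big(\frac{(x-a)^H}{c^H}-1\Big)\nu(da)=x-1\qquad\text{for all }x\ge0.
$$

A renewal function grows at most linearly, so $\mathbb E\,\nu[0,X]<\infty$. We may therefore set $x=X$ and take expectations term by term:

$$
\mathbb EX-1=\int\Big(c^{-H}\,\mathbb E[((X-a)^+)^H]-\mathbb P(X\ge a)\Big)\nu(da)\le0.\qquad\square
$$

**PROPOSITION 3.** *Let $\tau:[0,\infty)\to[0,\infty)$ be nonincreasing, with $u+\tau(u)$ nondecreasing, and let $\eta>0$. For all sufficiently small $h>0$ and every $h_0\in(0,h]$, one can select points of $\{h_0,h_0+h,h_0+2h,\dots\}$ independently so that the following holds. The selected set $R$ is almost surely unbounded, and $X(u)=\min(R\cap[u,\infty))-u$ satisfies*

$$
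\|X(u)\|\ge\tau(u),\qquad \mathbb EX(u)\le\tau(u)/c+\eta\qquad\text{for all }u\ge0.
$$

*Proof of Proposition 3.* Replacing $\tau$ by $\max\{\tau,\tau(M)\}$ preserves both monotonicity properties. For large $M$, it increases $\tau$ by a uniformly small amount. We may thus assume that $\tau$ is constant on $[M,\infty)$.

Select all lattice points $v\ge M$ with a common positive probability. At these points $\|X(v)\|$ is continuous in that probability. It vanishes at probability one and diverges as the probability tends to zero. We can therefore arrange $\|X(v)\|=\tau(v)$.

Now proceed backward through the remaining lattice points. Given $\|X(v+h)\|=\tau(v+h)$, we have

$$
\|h+X(v+h)\|\ge h+\tau(v+h)\ge\tau(v).
$$

Omit $v$ with probability $\tau(v)^H/\|h+X(v+h)\|^H$. Then $\|X(v)\|=\tau(v)$ as well.

For general $u$, let $v$ be the first lattice point at or after $u$, so that $X(u)=v-u+X(v)$. This variable has finite mean, and

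$$
\|X(u)\|\ge v-u+\tau(v)\ge\tau(u),\qquad \mathbb EX(u)^H\le h^H+\tau(u)^H.
$$

The event $\{X(u)\ge a\}$ depends only on selections in $[u,u+a)$. On this event, $X(u)-a=X(u+a)$, and the latter variable is independent of the event. Hence

$$
\mathbb E[((X(u)-a)^+)^H]=\mathbb P(X(u)\ge a)\,\mathbb EX(u+a)^H\le\big(h^H+\tau(u)^H\big)\mathbb P(X(u)\ge a).
$$

Proposition 2 yields $\mathbb EX(u)\le(h^H+\tau(u)^H)^\alpha/c$. Since $\tau$ is bounded, the right side tends to $\tau(u)/c$ uniformly as $h\downarrow0$. □

### 5.2. The Overall Network Characterization

**THEOREM 3 (Worst Case Performance up to a Universal Constant).** *Under Assumptions 1 and 2, for every network and every node $j$,*

$$
\kappa_\alpha\frac{y_j^*(0)}{\bar\lambda_jG_{jj}}\ \le\ \lim_{\delta\downarrow0}\delta^{q-1}\widehat S_j\ \le\ \frac{y_j^*(0)}{\bar\lambda_jG_{jj}},\tag{18}
$$

$$
\kappa_\alpha\,e^\top y^*(0)\ \le\ \lim_{\delta\downarrow0}\delta^{q-1}\widehat L\ \le\ e^\top y^*(0).\tag{19}
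$$

*If every node has at most one walk to $j$ along the arcs $\{(i,k):p_{ik}>0\}$, the upper bound in Eq. (18) is an equality. In that case, equality persists when the service times are restricted to BBY's sets $\mathcal U^s_m$.*

*Proof of Theorem 3.* We drop the stars. By Theorem 2 and $Z_w\le w^\top y(0)$, Eqs. (18) and (19) follow once we show that $Z_w\ge\kappa_\alpha w^\top y(0)$ for all $w\ge0$.

Let $\tilde y$ solve Eq. (2) for the data $(A,B,\varepsilon/c)$. By Proposition 1(c), $\tilde y(0)=\kappa_\alpha y(0)$. Set

$$
K_j(v)=A_jv^H+\sum_ip_{ij}\tilde y_i(v),\qquad \tilde r_j(\tau)=B_j\tau^H-\varepsilon_j\tau/c .
$$

**(a) The maximizers are monotone.** The function $K_j(u+\tau)+\tilde r_j(\tau)$ is continuous and concave in $\tau$, and tends to $-\infty$. Its smallest maximizer $\tau_j(u)$ is the least $\tau\ge0$ with

$$
K_j'(u+\tau)+\tilde r_j'(\tau)\le0,
$$

where primes denote right derivatives. Both derivatives are nonincreasing. For $u<v$, the condition therefore holds at $(v,\tau_j(u))$ and at $(u,\tau_j(v)+v-u)$. Hence

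$$
\tau_j(v)\le\tau_j(u)\le\tau_j(v)+v-u,
$$

and Proposition 3 applies to $\tau_j$.

Fix $\eta>0$. Draw the sets $R_j$ independently by Proposition 3, with a common spacing $h$ and offsets $h_0=jh/J$. The $J$ lattices are disjoint.

**(b) One step.** Let $X=\psi_j(u)-u$. By Proposition 1(b), the function $x\mapsto K_j(u+x^\alpha)$ is convex and nondecreasing. Jensen's inequality, applied to $X^H$, gives

$$
\mathbb EK_j(u+X)\ge K_j(u+\|X\|)\ge K_j(u+\tau_j(u)).
$$

Proposition 3 also gives $\mathbb E\,r_j(X)\ge\tilde r_j(\tau_j(u))-\eta\varepsilon_j$. Adding the two inequalities,

$$
\mathbb E\big[K_j(u+X)+r_j(X)\big]\ge\tilde y_j(u)-\eta\varepsilon_j.\tag{20}
$$

**(c) Feedback.** Let $v$ be a lattice point of node $j$. The event $\{\psi_j(u)=v\}$ depends only on selections in $[u,v]$. For $i\ne j$ we have $\psi_i(v)>v$, so $z_{i,n}(v)$ depends only on selections in $(v,\infty)$. This is true even if the recursion later returns to node $j$.

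Since $p_{jj}=0$, the means $\bar z_{j,n}(u)=\mathbb Ez_{j,n}(u)$ satisfy

$$
\bar z_{j,n+1}(u)=\mathbb E\Big[A_j(u+X)^H+\sum_ip_{ij}\bar z_{i,n}(u+X)+r_j(X)\Big].
$$

All expectations are finite, since the same conditioning shows inductively that $\mathbb E|z_{j,n}(u)|=O(1+u)$ for each $n$.

By Proposition 1(a), there is a constant vector $g_0$ with $\bar z_{j,0}\ge\tilde y_j-(g_0)_j$. By Eq. (20) and induction,

$$
\bar z_{j,n}\ge\tilde y_j-(g_n)_j,\qquad\text{where}\quad g_{n+1}=P^\top g_n+\eta\varepsilon .
$$

Almost every realization is a schedule, so $Z_w\ge w^\top\tilde y(0)-w^\top g_n$. As $n\to\infty$, we have $g_n\to\eta(I-P^\top)^{-1}\varepsilon$. Letting $\eta\downarrow0$ gives $Z_w\ge\kappa_\alpha w^\top y(0)$.

**(d) Unique walks.** Under the additional hypothesis, unrolling Eq. (2) from $(j,0)$ meets each node $i$ at most once, at some argument $u_i$. Let $R_i=[u_i+\tau_i,\infty)$, where $\tau_i$ is a maximizer of Eq. (2) there. Then $z_{j,n}(0)=y_j(0)$ for $n\ge J$, so $Z_j=y_j(0)$.

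The corresponding path in Theorem 2 has at most one slow phase per node. Take slow services from distinct blocks of size $m$. The $i$th of these has an index $k$ in its phase with $2+k/m\ge i$. By Eq. (14), its excess is at most $H\Gamma_si^{H-1}$. All other services have nonpositive excess. Since $\sum_{i\le k}Hi^{H-1}\le k^H$, the sequence belongs to $\mathcal U^s_m$. □

### 5.3. Implications and Insights

**(a) A Single Queue:** For one node without feedback, $y(0)=\omega$, and Eq. (18) has the leading term of Eq. (1). That term is thus asymptotically exact over the larger service set of Assumption 1(b).

**(b) Failure of the Decomposition:** For $J$ identical single-server queues in series, fed only at the first node,

$$
y_J(0)=\max_{\tau_1,\dots,\tau_J\ge0}\Big\{A_1\Big(\sum_i\tau_i\Big)^H+\sum_ir_i(\tau_i)\Big\}=\frac{\alpha-1}{\alpha^q}\cdot\frac{(A_1+J^{1/q}B_1)^q}{\varepsilon_1^{q-1}}.
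$$

Tandem bounds of this kind go back to Bertsimas et al. (2011) and Bandi et al. (2018). If only the services vary, Theorem 3 shows that $\widehat S_J$ is asymptotically $J$ times Eq. (1), even within $\mathcal U^s_1$. So BBY's behavioral assumption cannot be dropped while keeping their formula.

**(c) The Aggregate Estimate Survives:** BBY's equations give $(\bar\lambda_j\bar\Gamma_{a,j})^q=\sum_iG_{ij}(\lambda_i\Gamma_{a,i})^q$. By Hölder's inequality, $\bar A_j\le\bar\Gamma_{a,j}\bar\lambda_j^{1+H}$. Since $Ge=\mathbf 1$, Proposition 1(a) gives $e^\top y(0)\le\sum_j\omega_j$. Hence the sum over $j$ of $\bar\lambda_j$ times Eq. (1) bounds $\widehat L$ to leading order in heavy traffic, for arbitrary servers. This sum can be too large by a factor $J$, as the tandem with $\Gamma_s=0$ shows, whereas Eq. (19) loses at most $1/\kappa_\alpha<1.53$.

**(d) A Closed Form:** Suppose $\alpha=2$ and all $\Gamma_{a,i}=0$. For any routing matrix, $\lim\delta\widehat S_j$ lies between $\pi/4$ and $1$ times

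$$
\frac{1}{\bar\lambda_jG_{jj}}\sum_iG_{ij}(1-f_{ii})\frac{\bar\lambda_i^3\,\Gamma_{s,i}^2}{4m_i\varepsilon_i^*}.
$$

## 6. The Limits of Tractability

Even in the setting of the last formula, a constant loss cannot be avoided. We use the following result of Alimonti and Kann (2000), which rests on Arora et al. (1998). There is a $\beta>0$ such that, unless P = NP, the minimum vertex cover size in graphs of maximum degree three cannot be approximated within $1+\beta$ in polynomial time.

**THEOREM 4 (Hardness of Approximation).** *There is a constant $\zeta>0$ such that, unless P = NP, no polynomial-time algorithm approximates the limit in Eq. (18) within a factor $1+\zeta$. This holds for feed-forward single-server networks with rational data, $\alpha=2$ and all $\Gamma_{a,i}=0$.*

*Proof of Theorem 4.* Take a graph $(\mathcal V,\mathcal E)$ of maximum degree three, without isolated vertices, whose minimum vertex cover has size $k\ge1$. Greedily find a proper coloring $\chi:\mathcal V\to\{1,4,9,16\}$.

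A *timer of length $T$* is a node at which a leg of duration $\tau$ earns

$$
2\sqrt{\tau/T}-\tau/T=1-\big(\sqrt{\tau/T}-1\big)^2 .
$$

Fix $\eta\in(0,1/50)$, and call such a leg *punctual* if $|\tau-T|\le\eta$. Choose a rational $\sigma\in(0,1]$ such that every nonpunctual leg earns at most $1-\sigma$, for each $T\in\{1/9,1/4,1,4,9,16\}$.

**(a) The network.** Create the following nodes, for every vertex $a$ and every edge $ab$, with its endpoints in a fixed order.

| Node | Level | Routes to | Earnings of a leg |
|---|---|---|---|
| root $o$ | 0 | none | $-\tau$ |
| $a$ | 1 | $o$ | $-\sigma\tau/\chi(a)$ |
| $a'$ | 2 | $o$ and $a$ | timer of length $\chi(a)$ |
| $ab$ | 2 | $a$ | timer of length $1/9$ |
| $(ab)'$ | 3 | $ab$ and $b$ | timer of length $1/4$ |

Let $J$ be the number of nodes and $l(i)$ the level of node $i$. On each listed arc, put $f_{ij}=J^{l(j)-l(i)}$. All row and column sums are below one. Setting $\lambda_j=1-\sum_if_{ij}$ gives $\bar\lambda_j=1$ and $B_j^*=\Gamma_{s,j}$.

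Every walk from $i$ to $o$ has weight $J^{-l(i)}$. Choose the rational numbers $\Gamma_{s,i}$ and $\varepsilon_i^*$ so that $J^{-l(i)}r_i^*$ is the listed earning. By Theorem 2, the limit at the root equals $Z_o^*$. For $n\ge4$, the value $z^*_{o,n}(0)$ is the sum of the earnings of all legs.

Primed nodes have two legs, and all other nodes have one. The number of timer legs is $N=2|\mathcal V|+3|\mathcal E|\le7|\mathcal E|\le21k$. We claim that

$$
(1-\eta)\sigma k\le N-Z_o^*\le\sigma k.\tag{21}
$$

Write $\tau_a$ for the duration of the leg at node $a$.

**(b) From a cover to a schedule.** Give the root leg duration zero. Put $\tau_a=\chi(a)+h$ on a minimum cover, where $h>0$, and $\tau_a=0$ elsewhere. Give the leg at each node $ab$ duration $1/9$.

The two legs at $a'$ start together or more than $\chi(a)$ apart. On every edge $|\tau_a-\tau_b|\ge1$, so the two legs at $(ab)'$ start at least $8/9$ apart. Each timer leg can therefore be given exactly its timer's length. Letting $h\downarrow0$ yields $Z_o^*\ge N-\sigma k$.

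**(c) From a schedule to a cover.** If $n<4$, at least $|\mathcal E|\ge k$ timer legs are missing, and the value is at most $N-k$. Assume $n\ge4$.

Two legs at one node either end together, or the earlier one ends before the later one starts. Hence two punctual legs at a timer of length $T$ start at most $2\eta$ apart or at least $T-\eta$ apart.

Select a vertex $a$ if $\tau_a\ge\chi(a)-\eta$, or if a leg at $a'$ is nonpunctual. Also select one endpoint of each edge $ab$ that has a nonpunctual leg at $ab$ or $(ab)'$. Every selection is charged to a different leg, which lowers the value from $N$ by at least $(1-\eta)\sigma$.

An unselected vertex $a$ has $\tau_a\le2\eta$. Suppose both endpoints of an edge $ab$ were unselected. The legs at $(ab)'$ would then be punctual and would start between $1/9-3\eta$ and $1/9+3\eta$ apart. This range lies strictly between $2\eta$ and $1/4-\eta$, a contradiction. The selected vertices thus form a cover, which proves Eq. (21).

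By Eq. (21) and $Z_o^*\le21k$, an approximation of $Z_o^*$ within $1+\zeta$ determines $k$ with relative error at most $\eta+21\zeta/\sigma$. Choosing first $\eta$ and then $\zeta$ small enough gives an approximation of $k$ within $1+\beta$. □

## 7. Concluding Remarks

We have bounded the worst case performance of single-class networks at all stable loads, without prescribing how the servers behave. In balanced heavy traffic, the true worst case is at least $\pi/4$ of the bound for light tails and at least $0.655$ of it for every $\alpha\in(1,2]$, whatever the size and topology of the network.

We do not know whether $\kappa_\alpha$ is the best constant for Eq. (2). Our lower bounds do not cover networks in which some nodes remain lightly loaded. Outside the case of unique walks, they are proved for Assumption 1(b) and not for the smaller sets $\mathcal U^s_m$.
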